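# Crowdsourced Content Curation with Attention Past the Front Page

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Link aggregators rank articles by their votes, and the ranking in turn decides which articles get votes. Askalidis and Stoddard showed that if nobody reads past the top $k$, the qualities $q$ on the final front page follow the submission distribution reweighted by $(2-1/q)^+$. We extend this theorem to users who also vote on each lower position, independently, with a probability that does not increase down the ranking.

We introduce an integer $m$, the *depth* of attention, computed by iterating the cumulative attention function. When articles are ranked by upvotes minus downvotes, $k$ is fixed and the number of articles grows, the front-page qualities become independent and the weight becomes $q^m(2-1/q)^+$. We prove this, and its analogue for a class of score rules, in two regimes. The first is fixed depth, away from the transitions between depths. The second is growing depth, under a doubling condition on the qualities and with off-page attention bounded away from one.

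For upvotes minus downvotes, vanishing attention per position, and a quality density bounded above and away from zero, our fixed-depth condition is also necessary. In that setting the original formula holds in the limit exactly when the *total* attention past the front page vanishes.

## 1. INTRODUCTION

Readers cannot examine everything that is submitted to a site such as Reddit, so the site uses the votes of earlier readers to choose what later readers see. This creates a feedback loop. An article that reaches the front page collects votes quickly, and these votes can keep it there while better articles go unread. A basic descriptive question is which articles end up on the front page.

Askalidis and Stoddard [2] answered this question when users read only the top $k$ articles. Suppose that an article of quality $q$ is upvoted with probability $q$, and that qualities are drawn from $F$. Their main theorem says that, given a large supply of articles, a front-page article eventually has quality distribution proportional to

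$$(2-1/q)^+\,F(dq). \tag{1}$$

The answer is the same for every score rule in a broad class.

Real users sometimes look further. Each low position gets little attention, but there are many such positions, and an article that collects a vote moves to a position where it is more likely to collect another. The articles off the page therefore hold a competition of their own. Our goal is to determine what this does to (1).

**Our Contributions** We let position $r>k$ receive a vote with probability $a_r$, independently across positions. The sequence $a_r$ is nonincreasing and may depend on the number $n$ of articles. Let $A(x)$ be the total attention on the first $x$ positions past the page, and put $x_0=n-k$ and $x_{j+1}=A(x_j)$. The *depth* is the last index $m$ with $x_m\ge1$.

Theorem 1 gives the limiting joint distribution of the final front page in total variation, for score rules that reward a large volume of positive votes. For the difference rule, the $k$ qualities are independent with distribution proportional to

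$$q^m(2-1/q)^+\,F(dq). \tag{2}$$

This holds when $x_m\to\infty$ and $x_{m+1}\to0$. It also holds when the depth tends to infinity, provided that $F$ satisfies a doubling condition and $a_{k+1}$ stays away from $1$. Formula (1) is the case $m=0$. The conclusion of [2] that the score rule is irrelevant persists at depth zero and at growing depth, but fails at every fixed positive depth.

Theorem 2 is a converse for the difference rule, when $a_{k+1}\to0$ and $F$ satisfies two mild conditions. It shows that (2) is the limit if and only if $x_m\to\infty$ and $x_{m+1}\to0$. At the transitions between depths we find the form of the subsequential limits, but not a closed formula. We do not determine the limit when the depth is bounded and $a_{k+1}$ does not vanish.

## 2. RELATED WORK

Two lines of work are relevant. The first concerns feedback between popularity and rank. Cho and Roy [4] study how search rankings entrench popular pages, and Pandey et al. [8] propose partial randomization as a remedy. Ciampaglia et al. [5] and Germano et al. [7] examine how rank-dependent attention affects quality and traffic. Analytis, Gelastopoulos and Stojic [1] study a fixed number of random walks whose increments depend on their ranking. They prove that the ranking converges under a reinforcement condition and characterize its possible limits. We ask instead for the distribution of the limit when there are many competitors.

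The second line concerns greedy bandit algorithms, which resemble a front page with one slot and no other attention. Bayati et al. [3] bound regret with many arms using the probability that a random walk never crosses a threshold. Zhou, Li and Wang [9] approximate the probability that a regularized greedy policy settles on each arm.

The closest work is [2]. We take from it the model and the method of combining a survival probability with Bayes' rule. Its Appendix A observes informally that a round of initial votes replaces $F$ by a conditioned distribution, which anticipates our factor $q^m$. Its Appendix B argues that (1) is robust to a challenger whose number of votes grows logarithmically in time. Here all $n-k$ challengers may receive votes at positive rates, and those rates change with their ranks. Our attention model is the position-based examination model from the study of search clicks; see [6], which also discusses its limitations.

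## 3. MODEL

The process runs as follows.

1. At time $0$, $n>k$ articles are ranked in random order. The first $k$ form the *page*.
2. User $t=1,2,\dots$ sees the ranking at time $t-1$ and votes on some articles.
3. The scores are recomputed, which gives the ranking at time $t$.

**The Articles** Qualities are independent with distribution $F$ on $[0,1]$, where $F((\frac12,1])>0$. Write

$$\mu_t=\int q^t\,F(dq),\qquad F_t(dq)=q^tF(dq)/\mu_t .$$

We call $F$ *doubling* if $\mu_t\le C\mu_{2t}$ for some $C$ and all real $t\ge0$. Any density bounded above and away from zero on $[0,1]$ has this property.

**User Attention** Each user votes on position $r$ with probability $a_r$, independently across positions and users, where

$$1=a_1=\dots=a_k>a_{k+1}\ge\dots\ge a_n\ge0 .$$

A vote at a position $r>k$ is an *off-page vote*. Put $\varepsilon=a_{k+1}$. The model of [2] is the case $\varepsilon=0$.

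Let $A(j)=a_{k+1}+\dots+a_{k+j}$ for $0\le j\le n-k$. Extend $A$ linearly between integers and as a constant beyond $n-k$. It is concave and nondecreasing, with $A(x)\le\varepsilon x$ and $A(\theta x)\ge\theta A(x)$ for $0\le\theta\le1$. Define

$$x_0=n-k,\qquad x_{j+1}=A(x_j),\qquad m_n=\max\{j:x_j\ge1\}.$$

We call $m_n$ the *depth*.

**User Voting** An article of quality $q$ carries an infinite sequence of independent votes, each an upvote with probability $q$. These are used in order. Its *record* $(u,d)$ counts the upvotes and downvotes used so far.

**The Curation Mechanism** A record $(u,d)$ has score $M(u,d)$. The first three assumptions are those of [2], with the second in the form used in their proof.

1. *Sort by Score:* Higher scores rank higher.
2. *Default Score:* $M(u,d)<M(0,0)$ if and only if $u<d$.
3. *Tie Breaking:* Tied articles keep their previous order.
4. *Clean Records:* $M(u,d)<M(u,0)<M(u+1,0)$ for $u\ge0$ and $d\ge1$.
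5. *Volume:* There is a function $\varphi:(\frac12,1)\to(0,1)$, with $\varphi(p)\to1$ as $p\to1$, such that $u\ge p(u+d)$ implies $M(u,d)\ge M(\lfloor\varphi(p)(u+d)\rfloor,0)$.

By Assumption 4, $(j,0)$ is the unique best record with at most $j$ votes. All the assumptions hold for $M(u,d)=(u-d)/(u+d)^\gamma$ with $0\le\gamma<1$ and $M(0,0)=0$: take $\varphi(p)=(2p-1)^{1/(1-\gamma)}$. The case $\gamma=0$ is the *difference rule*. Section 4.2 shows that Assumptions 4 and 5 are unnecessary when $\varepsilon=0$, and that Assumption 5 cannot be dropped in general.

**Performance Metrics** If the page is eventually constant as a set, we call that set the *final page*. Let $\mathcal L_n$ be the joint distribution of its $k$ qualities, listed in random order. The total mass of $\mathcal L_n$ is the probability that a final page exists. We use the distance $\|\mathcal L-\mathcal L'\|=\sup_B|\mathcal L(B)-\mathcal L'(B)|$. The *curation quality* is the expected average quality on the final page, counted as zero if there is none.

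**Additional Assumptions** Throughout, $k$, $F$ and $M$ are fixed and $n\to\infty$. The attention profile may depend on $n$. "With high probability" means with probability tending to $1$.

## 4. THE FINAL FRONT PAGE

Call an article *perfect* at time $t$ if its record is $(t,0)$. At a fixed depth $m$, off-page attention produces many articles that are perfect at time $m$, but it cannot carry them further before the page has settled. These articles play the role that unread articles play in [2]. We first make this precise, and then show that the page is not disturbed later, even though off-page articles may keep receiving votes forever.

**Observation 1.** *Given the history up to time $t$, the qualities and unused votes of different articles are independent. An article with record $(u,d)$ has quality distribution proportional to $q^u(1-q)^dF(dq)$. Given its quality $q$, its unused votes are independent, each an upvote with probability $q$.*

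This is Bayes' rule: the likelihood of a history is $\prod_iq_i^{u_i}(1-q_i)^{d_i}$ times a factor that does not involve the qualities.

Let $h_m(q)$ be the probability that an article of quality $q$, started from record $(m,0)$ and voted on forever, never has a score below $M(m,0)$. Define

$$\nu_m(dq)=\frac{q^mh_m(q)\,F(dq)}{Z_m},\qquad Z_m=\int q^mh_m(q)\,F(dq).$$

**LEMMA 1.** *Let $\frac12<p<1$.*

*(i) For an article of quality $q$, the probability that some initial segment of its unused votes has an upvote fraction below $p$ is at most $(1-q)/(1-p)$.*

*(ii) If $j\ge0$ is an integer with $\varphi(p)(m+j)\ge m$, then $h_m(q)\ge q^j\left(1-\frac{1-q}{1-p}\right)$.*

*(iii) $h_m(q)>0$ if and only if $q>\frac12$, so $Z_m>0$. If $m=0$ or $M$ is the difference rule, then $h_m(q)=(2-1/q)^+$.*

PROOF. The running fractions of downvotes form a nonnegative reverse martingale with mean $1-q$. Doob's maximal inequality gives (i).

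For (ii), suppose that the next $j$ votes are upvotes and that the later votes avoid the event in (i). The score stays at least $M(m,0)$, by Assumption 4 during the first $j$ votes and by Assumption 5 afterwards.

If $q>\frac12$, then (ii) with $p<q$ gives $h_m(q)>0$. If $q\le\frac12$, then from any record the walk $u-d$ almost surely becomes negative, so the score falls below $M(0,0)\le M(m,0)$. In the two special cases, $h_m(q)$ is the probability that a simple random walk never falls below its starting point, which is $(2-1/q)^+$. □

The next two lemmas explain why $A$ is iterated. Let $V_j(t)$ be the number of articles with at least $j$ off-page votes at time $t$.

**LEMMA 2.** *For $j\ge1$, $E[V_j(t)]\le\binom tjx_j$.*

PROOF. Fix times $t_1<\dots<t_j\le t$. Let $S_i$ be the set of articles that receive an off-page vote at each of $t_1,\dots,t_i$. Then $E|S_1|=x_1$.

The members of $S_i$ occupy distinct positions, and attention is nonincreasing. Their total off-page attention at any time is therefore at most $A(|S_i|)$. By Jensen's inequality and induction,

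$$E|S_{i+1}|\le E[A(|S_i|)]\le A(x_i)=x_{i+1}.$$

Now sum over the choices of times. □

Let $P_t$ be the number of perfect articles at time $t$.

**LEMMA 3.** *Let $0<\theta<1$ and $y_t=\theta^t\mu_tx_t$. If $(1-\theta)y_t\ge2k$, then*

$$\Pr(P_t<k+y_t)\le\frac{4t}{(1-\theta)^2y_t}.$$

PROOF. We have $P_0=k+y_0$, and $y_s$ is nonincreasing in $s$. Suppose that $P_s\ge k+y_s$ for some $s<t$. The perfect articles occupy the first $P_s$ positions. By Observation 1, $P_{s+1}$ is conditionally a sum of independent indicators. Its conditional mean $b$ satisfies

$$b\ge\frac{\mu_{s+1}}{\mu_s}A(y_s)\ge\theta^s\mu_{s+1}x_{s+1}=\frac{y_{s+1}}\theta\ge y_t .$$

Hence $k+y_{s+1}\le\frac{1-\theta}2b+\theta b=b-\frac{1-\theta}2b$. The conditional variance is at most $b$. By Chebyshev's inequality, $P_{s+1}<k+y_{s+1}$ has conditional probability at most $4/((1-\theta)^2y_t)$. Summing over the first $s$ at which the bound fails proves the lemma. □

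Let $\mathcal E(\ell,T)$ be the event that, up to time $T$, no article receives more than $\ell$ off-page votes and no article receives an off-page vote after having been on the page. At most $kT$ articles are on the page before time $T$, so Lemma 2 gives

$$\Pr(\mathcal E(\ell,T)\text{ fails})\le\binom T{\ell+1}x_{\ell+1}+kT^2\varepsilon. \tag{3}$$

**Observation 2.** *On $\mathcal E(\ell,T)$, the following hold up to time $T$. An article that is off the page at time $t-1$ has score at most $M(\ell,0)$ at time $t$, with equality only if its record is $(\ell,0)$. An article leaves the page only with a score below $M(\ell,0)$. Consequently, an off-page article with score at least $M(\ell,0)$ has record $(\ell,0)$ and receives no vote until it enters the page.*

This follows by induction on $t$. An article that has never been on the page has at most $\ell$ votes. One that has left the page keeps the score with which it left for as long as it stays off. An article that leaves at time $t$ is overtaken by an article of one of these two kinds, and overtaking requires a strictly higher score.

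We can now identify the final page from the state at a fixed time.

**LEMMA 4.** *Fix integers $\ell,s\ge0$, and suppose that $\varepsilon\to0$ and $x_{\ell+1}\to0$. List the articles with score at least $M(\ell,0)$ at time $s$, in rank order. Call a listed article a survivor if its unused votes never take its score below $M(\ell,0)$. With high probability, either there are fewer than $k$ survivors or the first $k$ survivors form the final page.*

PROOF. Fix $\delta>0$. Say that a listed article *fails* when its score first drops below $M(\ell,0)$.

*Choice of constants.* Condition on a history up to time $s$ in $\mathcal E(\ell,s)$. Every listed article after the $k$th has record $(\ell,0)$. Append infinitely many independent fictitious articles with record $(\ell,0)$ and quality distribution $F_\ell$. By Observation 1, the distribution of the extended list belongs to a finite family that does not depend on $n$.

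Each entry with record $(\ell,0)$ survives with probability $Z_\ell/\mu_\ell>0$. So the set $W$ of the first $k$ survivors in the extended list exists almost surely.

A survivor has quality above $\frac12$ almost surely. By the strong law of large numbers and Assumption 5, there is a random $c>0$ such that its score after $j$ further votes is at least $M(\lfloor2cj\rfloor,0)$ for all large $j$. Its score is always at least $M(0,0)$, so we can decrease $c$ to make this true for all $j\ge0$.

There are therefore constants $T_0\ge s$ and $c>0$, independent of $n$, for which the following hold with conditional probability at least $1-\delta$.

- (I) The non-survivors that precede the last member of $W$ need at most $T_0-s$ further votes in total to fail.
- (II) For all $j\ge0$, each member of $W$ has score at least $M(\lfloor2cj\rfloor,0)$ after $j$ further votes.

Choose $T_1\ge T_0$ so that

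$$\lfloor2c(t-T_0)\rfloor\ge T_0+\ell+\lfloor ct\rfloor\qquad\text{for all }t\ge T_1. \tag{4}$$

By (3), $\mathcal E(\ell,T_1)$ holds with high probability. So does the following event.

- (III) For every $t$, no article has more than $\ell+\lfloor ct\rfloor$ off-page votes at time $t$.

Indeed, Lemma 2 bounds the probability that (III) fails by $x_{\ell+1}\sum_{t\ge1}2^t\varepsilon^{\lfloor ct\rfloor}$, and the series is bounded once $\varepsilon^c\le\frac14$. From now on assume (I)–(III) and $\mathcal E(\ell,T_1)$, and assume that $W$ has no fictitious member.

*Times up to $T_1$.* We claim that for $s\le t\le T_1$, the listed articles that have not failed occupy the top of the ranking. Moreover, the first $k$ of them in list order form the page, and the rest follow in list order.

This is true at time $s$. In the next step, Observation 2 shows that the unfailed listed articles off the page keep the score $M(\ell,0)$, and that no other off-page article exceeds this score. Page articles that do not fail stay ahead of all of these. Page articles that fail drop behind every unfailed listed article. Since ties preserve order, the claim follows by induction.

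Until the page equals $W$, it contains a non-survivor that precedes the last member of $W$. That article receives a vote in the next step. By (I), the page equals $W$ throughout $[T_0,T_1]$.

*Later times.* Let $t>T_1$, and suppose that the page equals $W$ throughout $[T_0,t-1]$. By (II), each member of $W$ has score at least $M(\lfloor2c(t-T_0)\rfloor,0)$ at time $t$. By (III), every other article has at most $T_0+\ell+\lfloor ct\rfloor$ votes in total. By (4) and tie breaking, the page equals $W$ at time $t$.

So $W$ is the final page. The excluded events have probability at most $\delta+o(1)$, and $\delta$ was arbitrary. □

This brings us to the main theorem.

**THEOREM 1.** *Let $M$ satisfy Assumptions 1–5.*

*(a) If $x_m\to\infty$ and $x_{m+1}\to0$ for a fixed integer $m\ge0$, then $\|\mathcal L_n-\nu_m^{\otimes k}\|\to0$.*

*(b) If $m_n\to\infty$, $F$ is doubling, and $\varepsilon\le\bar\varepsilon$ for a constant $\bar\varepsilon\in(0,1)$, then*

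$$\|\mathcal L_n-\nu_{m_n}^{\otimes k}\|\to0\qquad\text{and}\qquad\|\mathcal L_n-F_{m_n}^{\otimes k}\|\to0 .$$

*In both cases a final page exists with high probability. For the difference rule,*

$$\nu_m(dq)=\frac{q^m(2-1/q)^+\,F(dq)}{\int_{(1/2,1]}x^m(2-1/x)\,F(dx)} .$$

PROOF OF (a). For large $n$ we have $\varepsilon=A(1)\le A(x_m)=x_{m+1}$, so $\varepsilon\to0$. Apply Lemma 4 with $\ell=s=m$. The listed articles are exactly the perfect ones.

By Observation 1, the entries of the extended list are independent with quality distribution $F_m$. An entry of quality $q$ survives with probability $h_m(q)$. The first $k$ survivors therefore have distribution $\nu_m^{\otimes k}$. Lemma 3 with $\theta=\frac12$ shows that $P_m\to\infty$ in probability, so with high probability none of them is fictitious. □

PROOF OF (b). Write $m=m_n$, fix $0<\delta<\frac14$, and set

$$s=\lfloor(1-\delta)m\rfloor,\qquad T=\lceil(1+\delta)m\rceil .$$

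For large $n$ we have $(T-s)/s\le3\delta$. We will show that the page at time $s$ is the final page, except with probability $O(\delta)+o(1)$.

Doubling has two consequences. First, $\mu_m$ decays at most polynomially in $m$. Second, since $(1-q)q^{s/2}\le1/s$,

$$\int(1-q)\,F_s(dq)\le\frac{\mu_{s/2}}{s\mu_s}\le\frac Cs. \tag{5}$$

*The page at time $s$ is perfect.* Since $A(x)\le\bar\varepsilon x$ and $x_m\ge1$, we have $x_s\ge\bar\varepsilon^{-\delta m}$. Take $\theta=\bar\varepsilon^{\delta/2}$ in Lemma 3. Then $y_s\ge\mu_m\bar\varepsilon^{-\delta m/2}$ grows exponentially in $m$. So with high probability the page $W$ at time $s$ consists of perfect articles. Given any such history, their qualities have distribution $F_s^{\otimes k}$.

*The challengers fall behind.* Let $N_i(t)$ count all votes on article $i$ up to time $s$, together with its off-page votes at times $s+1,\dots,t$. We claim that for some $c=c(\delta,\bar\varepsilon)>0$, with high probability,

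$$N_i(t)\le(1-c)t\qquad\text{for all }i\text{ and all }t\ge T. \tag{6}$$

Let $H(c)=-c\log c-(1-c)\log(1-c)$. Choose $0<c\le(1-\bar\varepsilon)\delta/4$ so small that $e^{H(c)}\bar\varepsilon^{\delta/4}<1$.

First consider articles that received only off-page votes up to time $s$. For $t\ge T$, put $j=\lceil(1-c)t\rceil$. Since $m\le(1-\delta/2)t$, we have $j-m\ge\delta t/4$. Lemma 2 and $x_{m+1}<1$ give

$$\Pr(V_j(t)\ge1)\le\binom tj\bar\varepsilon^{\,j-m-1}\le\bar\varepsilon^{-1}\left(e^{H(c)}\bar\varepsilon^{\delta/4}\right)^t .$$

The sum over $t\ge T$ tends to $0$.

There are at most $ks$ other articles. Given the history at time $s$, each of them has $N_i(t)$ stochastically dominated by $s+\mathrm{Bin}(t-s,\bar\varepsilon)$. Since $t-s\ge\delta t$, we have $s+\frac{1+\bar\varepsilon}2(t-s)\le(1-c)t$. Hoeffding's inequality bounds the probability that any of these articles violates (6) by

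$$ks\sum_{t\ge T}e^{-(1-\bar\varepsilon)^2\delta t/2},$$

which tends to $0$. This proves (6).

*The page stays ahead.* Choose $p$ with $\varphi(p)\ge1-c$. By (5), the next $T-s$ votes of all members of $W$ are upvotes, except with probability at most $kC(T-s)/s\le3kC\delta$. By (5) and Lemma 1(i), with high probability every initial segment of their unused votes has upvote fraction at least $p$.

Assume these two events and (6). The members of $W$ are perfect through time $T$, so they stay on the page until then. Let $t>T$, and suppose that they stay on it through time $t-1$. At time $t$ each has $t$ votes, so by Assumption 5 its score is at least $M(\lfloor(1-c)t\rfloor,0)$. Every other article $i$ has $N_i(t)\le\lfloor(1-c)t\rfloor$ votes and cannot overtake. By induction $W$ is the final page, and

$$\limsup\|\mathcal L_n-F_s^{\otimes k}\|\le3kC\delta .$$

*Comparison of distributions.* Reweighting a probability measure by a function $w$ with values in $[0,1]$, and then normalizing, moves it by at most the mean of $1-w$. We obtain $F_m$ from $F_s$ with $w=q^{m-s}$, and $\nu_m$ with $w=q^{m-s}h_m(q)$.

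Since $(1-c)T\ge m$, Lemma 1(ii) applies with $j=T-m$. Both weights are therefore at least $q^{T-s}-(1-q)/(1-p)$. By (5), both $F_m$ and $\nu_m$ are within $3C\delta+o(1)$ of $F_s$. Hence both distances in (b) have upper limit at most $6kC\delta$. Let $\delta\to0$. □

### 4.1 Curation Quality

Theorem 1 gives the limiting curation quality at fixed depth. At growing depth it describes how close the front page comes to quality $1$.

**LEMMA 5.** *In case (a), the curation quality tends to $\int q\,\nu_m(dq)$. In case (b), suppose that $F([1-y,1])\sim cy^\beta$ as $y\to0$, with $c,\beta>0$. This condition implies doubling. Then the $k$ values $m_n(1-q)$ on the final page converge in distribution to independent $\mathrm{Gamma}(\beta,1)$ variables.*

PROOF. The first claim is immediate. For the second, dominated convergence gives

$$\mu_t=\int_0^1t(1-y)^{t-1}F([1-y,1])\,dy\sim c\,\Gamma(\beta+1)\,t^{-\beta},$$

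so $F$ is doubling. Under $F_m$, the Laplace transform of $-m\log q$ at $z\ge0$ is $\mu_{(1+z)m}/\mu_m$, which tends to $(1+z)^{-\beta}$. Thus $-m\log q$ has the stated limit, and so does $m(1-q)$. □

For example, take uniform $F$ and the difference rule. Then $Z_0=1-\log2$ and $Z_m=(m-1+2^{-m})/(m(m+1))$ for $m\ge1$. The limiting curation quality is $Z_{m+1}/Z_m$.

| Depth $m$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Curation quality | $0.8147\ldots$ | $5/6$ | $17/20$ | $147/170$ |

The first entry is the value found in [2].

### 4.2 Discussion

When $\varepsilon=0$, the event $\mathcal E(0,T)$ holds for all $T$. The argument for times up to $T_1$ in Lemma 4, with $\ell=s=0$, then applies at all times and uses neither Assumption 4 nor Assumption 5. This recovers the theorem of [2] for its whole class of mechanisms. That theorem must also be read as a limit, since a finite supply of articles can run out.

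Within our class, the mechanism does not affect the limit in case (a) with $m=0$, or in case (b). It does affect the limit at every fixed depth $m\ge1$. Consider $M(u,d)=(u-d)/\sqrt{u+d}$. Survival from $(m,0)$ requires $u-d\ge\sqrt{m(u+d)}\ge m$, so $h_m(q)\le(2-1/q)^+$. The inequality is strict for $\frac12<q<1$, because an upvote followed by a downvote is now fatal. On the other hand, $h_m(q)\to1$ as $q\to1$ by Lemma 1(ii). So this rule and the difference rule have different limits whenever $F$ has a positive density.

Some assumption on volume is needed. The fraction rule $(u+1)/(u+d+2)$ satisfies Assumptions 1–4. If every $a_r$ is positive, however small, each article receives infinitely many votes and its score converges to its quality. For atomless $F$, the final page then consists of the $k$ best articles.

## 5. ATTENTION DISTRIBUTION

We now examine how the limit depends on the attention profile. We first compute the depth of some natural profiles, and then show that the condition in Theorem 1(a) is sharp.

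**Common Profiles**

Let $\log^*n$ be the number of times the logarithm must be applied to bring $n$ below $1$.

**LEMMA 6.** *If $a_r=\varepsilon\in(0,1)$ for all $r>k$, then $x_j=(n-k)\varepsilon^j$ and $m_n=\lfloor\log(n-k)/\log(1/\varepsilon)\rfloor$. For a sequence $(a_r)$ that does not depend on $n$:*

- *if $a_r=\Theta(r^{-\alpha})$ with $0<\alpha<1$, then $m_n=\log\log n/\log\frac1{1-\alpha}+O(1)$;*
- *if $a_r=\Theta(1/r)$, then $m_n=\log^*n+O(1)$.*

PROOF. The first claim follows from $A(x)=\varepsilon x$ on $[0,n-k]$. In the other two cases, the bound $A(x)\le\varepsilon x$ shows that a bounded iterate falls below $1$ within $O(1)$ further steps.

For the power law, $\log x_{j+1}=(1-\alpha)\log x_j+O(1)$ while $x_j\ge1$. Hence $\log x_j=(1-\alpha)^j\log n+O(1)$ uniformly for $j\le m_n+1$, and the claim follows.

In the last case, there are constants $0<b\le1\le B$ with $b\log(1+x)\le A(x)\le B\log(1+x)$ on $[1,n-k]$. For $y$ above a constant, $x_j\in[by/2,2By]$ then implies $x_{j+1}\in[(b/2)\log y,2B\log y]$. So $x_j$ stays within constant factors of the $j$th iterated logarithm of $n$ until the latter is bounded. □

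For example, give every off-page position attention $n^{-\alpha}$, where $\alpha>0$ and $1/\alpha$ is not an integer. Theorem 1(a) applies with $m=\lfloor1/\alpha\rfloor$, so the limit changes in steps at $\alpha=1,\frac12,\frac13,\dots$. Attention $n^{-2/3}$ per position already turns the weight $(2-1/q)^+$ of the difference rule into $(2q-1)^+$.

For $F$ as in Lemma 5, the typical gap $1-q$ on the final page has order $1/\log n$, $1/\log\log n$ and $1/\log^*n$ for fixed flat, power-law and $1/r$ profiles respectively.

**Transitions Between Depths**

For the rest of this section, $M$ is the difference rule, $\varepsilon\to0$, and

$$F\big((\tfrac12,\tfrac12+y)\big)>0\qquad\text{for all }y>0. \tag{7}$$

If $x_{m+1}$ has a finite positive limit, articles with score $m+1$ arrive from off the page while the page is still settling. They displace articles that linger at score $m$. The next lemma describes the result, and is proved in Appendix A.

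**LEMMA 7.** *Under these assumptions, suppose that $x_m\to\infty$ and $x_{m+1}\to\lambda\in(0,\infty)$. Along a subsequence, the quality distribution of a random article on the final page converges in total variation to*

$$q^m(2q-1)^+\,G\big(q(1-q)\big)\,F(dq),$$

*where $G$ is a nonconstant power series with nonnegative coefficients and radius of convergence greater than $\frac14$.*

Such a distribution is never one of the $\nu_j$, which gives the converse to Theorem 1(a).

**THEOREM 2.** *Let $M$ be the difference rule, let $F$ be doubling and satisfy (7), and suppose that $a_{k+1}\to0$. For each fixed $m\ge0$,*

$$\|\mathcal L_n-\nu_m^{\otimes k}\|\to0\quad\text{if and only if}\quad x_m\to\infty\text{ and }x_{m+1}\to0 .$$

*In particular, the limit is given by (1) if and only if $\sum_{r>k}a_r\to0$.*

PROOF. Sufficiency is Theorem 1(a). Suppose that the condition fails. Pass to a subsequence along which it still fails and every $x_j$ converges in $[0,\infty]$.

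If all these limits are infinite, then $m_n\to\infty$. By Theorem 1(b) and (5), the final qualities tend to $1$ in probability. By (7), $\nu_m$ is not concentrated at $1$.

Otherwise, there is a $j$ with $x_j\to\infty$ and $x_{j+1}\to\lambda<\infty$. If $\lambda=0$, then $j\ne m$, and Theorem 1(a) gives the limit $\nu_j^{\otimes k}$. Condition (7) implies that $\nu_j\ne\nu_m$.

If $\lambda>0$, apply Lemma 7 at depth $j$. If the limit were $\nu_m$, we would have

$$G\big(q(1-q)\big)=q^{m-j-1}/Z_m$$

for $F$-almost every $q>\frac12$, and hence along a sequence decreasing to $\frac12$. Both sides are differentiable at $\frac12$, so their values and derivatives agree there. The left side has derivative zero by symmetry, which forces $m=j+1$. The right side is then constant. This is impossible, because $G$ is strictly increasing on $[0,\frac14]$.

The last statement follows because $x_0\to\infty$ and $x_1=\sum_{r>k}a_r$. □

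## 6. CONCLUSIONS AND FUTURE WORK

We extended the front-page distribution of Askalidis and Stoddard to users who read past the front page. In the regimes of Theorem 1, the attention profile matters only through its depth $m$. Its effect is that of a screening round in which an article must win $m$ votes in a row. Under the assumptions of Theorem 2, the original formula requires small total attention past the page, and small attention at each position is not enough.

Several questions remain. We have not found the limit for a fixed summable profile with $a_{k+1}>0$, or computed the function $G$ at the transitions. Our results also do not determine the order of the discovery efficiency studied in [2], the probability that the single best article is on the final page, because convergence in total variation does not control such rare events. Finally, it would be interesting to study users whose attention is correlated across positions.

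## 7. REFERENCES

[1] P. P. Analytis, A. Gelastopoulos, and H. Stojic. Ranking-based rich-get-richer processes. arXiv:1910.01066, 2019.

[2] G. Askalidis and G. Stoddard. A theoretical analysis of crowdsourced content curation. 2013.

[3] M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.

[4] J. Cho and S. Roy. Impact of search engines on page popularity. In *Proceedings of WWW*, pages 20–29, 2004.

[5] G. L. Ciampaglia, A. Nematzadeh, F. Menczer, and A. Flammini. How algorithmic popularity bias hinders or promotes quality. arXiv:1707.00574, 2017.

[6] N. Craswell, O. Zoeter, M. Taylor, and B. Ramsey. An experimental comparison of click position-bias models. In *Proceedings of WSDM*, 2008.

[7] F. Germano, V. Gómez, and G. Le Mens. The few-get-richer: a surprising consequence of popularity-based rankings. arXiv:1902.02580, 2019.

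[8] S. Pandey, S. Roy, C. Olston, J. Cho, and S. Chakrabarti. Shuffling a stacked deck: The case for partially randomized ranking of search engine results. In *Proceedings of VLDB*, pages 781–792, 2005.

[9] K. Zhou, M. L. Li, and K. Wang. The greedy advantage in finite-horizon bandits. arXiv:2607.29375, 2026.

## APPENDIX

## A. MISSING PROOFS

PROOF OF LEMMA 7. Put $\ell=m+1$. Then $x_{\ell+1}\le\varepsilon x_\ell\to0$. So for every fixed $s$, the event $\mathcal E(\ell,s)$ holds with high probability and Lemma 4 applies.

Call an article *safe* if its vote sequence begins with $\ell$ upvotes and never afterwards takes its score below $\ell$. Let $\sigma$ be the first time by which $k$ safe articles have each received at least $\ell$ votes. From time $\sigma$ on, every article on the page has score at least $\ell$.

*Step 1: Safe articles arrive quickly.* We show that there are constants $C_0,c_0>0$ with

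$$\limsup_n\Pr(\sigma>s)\le C_0e^{-c_0s}\qquad\text{for every }s. \tag{8}$$

Fix $s>m$, and let $N$ be the number of articles with more than $m$ votes at time $s$. Such an article has either a vote on the page or $\ell$ off-page votes. By Lemma 2, $E[N]\le ks+\binom s\ell x_\ell=O(1)$, so $\varepsilon N\to0$ in probability.

At a time $t\in[m,s]$, consider the articles that were perfect at time $m$ and have received no vote since. There are at least $P_m-N$ of them. Any other article ranked ahead of one of them has more than $m$ votes, since overtaking requires a score above $m$. So the $j$th of them is in position at most $j+N$.

The total attention on articles with record $(m,0)$ is therefore at least $A(P_m-k)-\varepsilon N$. By Lemma 3 with $\theta=\frac12$, we have $A(P_m-k)\ge2^{-m}\mu_mx_{m+1}$ with high probability. Hence, with high probability, this total attention is at least $b=2^{-m-1}\mu_m\lambda$ throughout $[m,s]$.

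Enlarge the history by revealing an article's whole vote sequence when it receives its $\ell$th vote. By Observation 1, given this enlarged history, the articles with record $(m,0)$ are independently safe with probability $\pi=Z_{m+1}/\mu_m>0$. Whenever their total attention is at least $b$, the next user votes on a safe one with conditional probability at least $1-e^{-\pi b}$. Therefore

$$\Pr(\sigma>s)\le\Pr\big(\mathrm{Bin}(s-m,1-e^{-\pi b})<k\big)+o(1),$$

which gives (8).

*Step 2: The final distribution is close to a mixture.* Fix $s$. An article makes an *attempt* at time $t\in[1,s]$ if:

- $\mathcal E(\ell,t)$ holds;
- the article is on the page with score $\ell$ at time $t$; and
- at time $t-1$ it was off the page or had score below $\ell$.

The attempt has *type* $d$ if the record at time $t$ is $(\ell+d,d)$. It *succeeds* if the unused votes never take the score below $\ell$.

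Attempts and their types are determined by the history at time $t$. By Observation 1 and Lemma 1(iii), the quality in a successful attempt of type $d$ has distribution

$$\rho_d(dq)=R_d^{-1}\,q^m(2q-1)^+\big(q(1-q)\big)^dF(dq),$$

where $R_d$ is the normalizing constant.

By Observation 2, an article whose attempt succeeds stays on the page for as long as $\mathcal E(\ell,t)$ holds, and it makes no further attempt. In particular, at most $k$ attempts succeed.

On $\mathcal E(\ell,s)$, the successful attempts correspond exactly to the survivors of Lemma 4 that are on the page at time $s$. Indeed, such a survivor made its attempt at the start of its current spell on the page with score at least $\ell$. Any other article among the first $k$ survivors is off the page with record $(\ell,0)$. Call such an article *late*, and call no article late if $\mathcal E(\ell,s)$ fails. An article is late when it survives and fewer than $k$ earlier entries do. By conditional independence, its quality then has distribution $\rho_0$.

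Let $\Lambda_{n,s}(B)$ be $1/k$ times the expected number of successful attempts and late articles with quality in $B$. We have shown that

$$\Lambda_{n,s}=\sum_{d=0}^sw_{n,s}(d)\,\rho_d$$

with weights in $[0,1]$. Let $\Lambda_n$ be the one-article marginal of $\mathcal L_n$. If $\sigma\le s$, there are at least $k$ survivors. So Lemma 4 gives

$$\|\Lambda_n-\Lambda_{n,s}\|\le\Pr(\sigma>s)+o(1). \tag{9}$$

Consider an attempt of type $d\ge1$ at time $t$. By Observation 2, the article was on the page with score $m$ at time $t-1$. This implies $\sigma\ge t>d$. Hence

$$w_{n,s}(d)\le\Pr(\sigma>d)\qquad\text{for }d\ge1. \tag{10}$$

*Step 3: Type $1$ has positive weight.* Consider a modified process in which an article that already has $m$ off-page votes is denied any further off-page vote. It agrees with the true process up to time $m$. Observations 1 and 2 and Lemma 2 hold for it with the same proofs. In the modified process, $\mathcal E(m,m+3)$ fails with probability at most $k(m+3)^2\varepsilon$, which tends to $0$.

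With high probability the top article at time $m$ is perfect. Its next three votes are then up, down, up with probability $\kappa=\int q^2(1-q)F_m(dq)>0$. On $\mathcal E(m,m+3)$ it stays on the page during these votes. So the modified process has a type $1$ attempt at time $m+3$ with probability at least $\kappa-o(1)$.

Take any history up to time $m+3$ that is possible in the modified process. Its true probability equals its modified probability times a factor $1-a_r$ for each position $r$ and each step at which voting was denied. Once $\varepsilon\le\frac12$, the product of these factors is at least $e^{-2Y}$, where

$$Y=\sum_{t=m}^{m+2}A\big(V_m(t)\big).$$

In the modified process, $E[A(V_m(t))]\le\binom tmx_{m+1}$. For $m\ge1$ this follows from Lemma 2 and concavity, and for $m=0$ from $A(n)=x_1$. So $E[Y]\le K$ for a constant $K$. By Markov's inequality, $Y>2K/\kappa$ has modified probability at most $\kappa/2$.

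The true probability of a type $1$ attempt at time $m+3$ is therefore at least $(\kappa/2-o(1))e^{-4K/\kappa}$. Such an attempt succeeds with a fixed positive probability. Thus, for some $c_1>0$,

$$\liminf_nw_{n,s}(1)\ge c_1\qquad\text{for all }s\ge m+3. \tag{11}$$

*Step 4: Passing to the limit.* By a diagonal argument, choose a subsequence of $n$ along which $w_{n,s}(d)\to w_s(d)$ for all $s$ and $d$. Then choose a sequence of $s\to\infty$ along which $w_s(d)\to w(d)$ for all $d$.

By (8) and (10), both $w_s(d)$ and $w(d)$ are at most $C_0e^{-c_0d}$ for $d\ge1$. Dominated convergence, (8) and (9) now show that $\Lambda_n\to\sum_dw(d)\rho_d$ in total variation along the subsequence. This limit has the required form, with

$$G(z)=\sum_{d\ge0}\frac{w(d)}{R_d}\,z^d .$$

Condition (7) gives $R_d^{1/d}\to\frac14$, so the radius of convergence is at least $e^{c_0}/4$. By (11), $w(1)>0$, so $G$ is not constant. □
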